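# B-spline estimation in varying coefficient models with exogenous mixing regressors and correlated errors: exact risk and, for Gaussian errors, white noise equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study varying coefficient models whose errors have covariance matrix $V$ and whose coefficients have Hölder smoothness $d>1/2$. The regressors are strictly exogenous, stationary and polynomially $\alpha$-mixing, and satisfy density, moment and nondegeneracy conditions. Liu and Yin bounded the order of the error of the generalized least squares estimator with $K$ B-splines, assuming $K^3/n\to0$ and two-sided bounds on the eigenvalues of $V$. We keep the lower bound and replace the upper bound by $\operatorname{tr}V^{-1}\gtrsim n$, which admits long memory, unit roots and explosive errors. For $K\to\infty$ and $K^2/n\to0$ we obtain the leading terms of the conditional risk, with their constants. For Gaussian errors, with $V$ and the law of the regressors known, we prove that the model is within Le Cam distance $O(n^{-(2d-1)/(4d+2)})$ of an explicit white noise model. Its sharp minimax constants in probability, in any norm, are then those of independent data with error variance $n/\operatorname{tr}V^{-1}$, provided the level of an intercept can be estimated with negligible error.

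**Keywords:** varying coefficient models; B-spline estimation; generalized least squares; strong mixing; long memory; asymptotic equivalence

**Mathematics Subject Classification:** 62G08, 62M10, 62B15, 65D07

## 1. Introduction

In many time series the effect of a regressor changes with the state of the system. The varying coefficient model [1] describes such effects through functions of one variable, so that several regressors can be handled without multivariate smoothing. It reads

$$Y_t=X_t^\top\beta(U_t)+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

where $X_t\in\mathbb R^p$, $U_t\in[0,1]$, and $\beta=(\beta_1,\dots,\beta_p)^\top$ is unknown and has smoothness $d$. Let $\mathcal D$ be the $\sigma$-field generated by the design $(X_t,U_t)_{1\le t\le n}$. Throughout, the error vector satisfies

$$\mathbb E(\epsilon\mid\mathcal D)=0,\qquad \mathbb E(\epsilon\epsilon^\top\mid\mathcal D)=V, \tag{1.2}$$

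where $V=V_n$ is nonrandom and positive definite.

Huang and Shen [2] and Lai et al. [3] derived convergence rates for spline estimators in (1.1), and Montoril et al. [4] allowed correlated errors. Liu and Yin [5] studied generalized least squares (GLS) with $K$ B-splines under a polynomial $\alpha$-mixing condition. Their main theorem gives the squared $L_2$ error $O_p(K/n+K^{-2d})$ when $K^3/n\to0$ and the eigenvalues of $V$ lie in a compact subset of $(0,\infty)$. This excludes long memory and unit roots, and permits the optimal $K\asymp n^{1/(2d+1)}$ only for $d>1$. The bound also does not show what is gained by using $V$, or whether another procedure could gain more.

Several authors have gone further in related models. For independent design points and Gaussian errors, Yang [6] showed that the minimax rate under long memory is the worse of the independent-data rate and the rate for estimating a constant. Benhaddou et al. [7] gave rates for varying coefficient models with independent design points when all eigenvalues of $V$ have the same order. Caron Parte et al. [8] proved risk bounds for penalized piecewise polynomials under general designs and Gaussian errors with short or long memory. Asymptotic variances are known for kernel procedures that whiten stationary short memory errors [9–11]. For independent clusters, Zhu et al. [12] found that the leading bias of a regression spline does not depend on the working covariance.

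A much stronger description of a model is asymptotic equivalence in the sense of Le Cam, which covers all decision problems with bounded loss. Brown and Low [13] established equivalence between regression and white noise. Brown et al. [14] and Reiß [15] treated independent random designs with independent errors, for smoothness above $1/2$ in one dimension. Grama and Neumann [16] considered nonparametric autoregression with independent innovations, and Schmidt-Hieber [17] considered fractional noise on a regular grid. We know of no equivalence theorem for a mixing random design with correlated errors.

We work with the design conditions of [5] and retain the lower bound on the eigenvalues of $V$. In place of the upper bound we require $\operatorname{tr}V^{-1}\gtrsim n$, together with a mild condition on how a constant can enter the model. There are three main results.

1. For $K\to\infty$ and $K^2/n\to0$, the order bound of [5] is replaced by an expansion of the conditional risk with exact constants. Only two moments of the errors are needed.
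2. For Gaussian errors with known $V$ and known design law, the model is asymptotically equivalent to a white noise model for every $d>1/2$.
3. In the same Gaussian setting, sharp minimax constants in probability coincide with those for independent data with error variance $n/\operatorname{tr}V^{-1}$. With an intercept, the error in its level must be negligible.

Section 2 defines the estimator. Section 3 states the results, including a two-stage version for unknown stationary autoregressive errors. Section 4 gives examples, Section 5 discusses the method and its limits, and Section 6 concludes. The proofs are in the Appendix.

## 2. Estimation method

Let $H=L_2([0,1],\mathbb R^p)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. For $g\in H$ write

$$[g]=\big(X_1^\top g(U_1),\dots,X_n^\top g(U_n)\big)^\top,$$

so that $Y=[\beta]+\epsilon$. Let $B_1,\dots,B_K$ be the B-splines of a fixed order $r$ with equally spaced knots on $[0,1]$. Let $\mathcal S\subset H$ consist of the functions whose components lie in their span. With $W=V^{-1}$, the estimator of [5] is

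$$\hat\beta\in\operatorname*{arg\,min}_{g\in\mathcal S}\ (Y-[g])^\top W(Y-[g]). \tag{2.1}$$

Let $\mathbf 1$ be the vector of ones and $f$ the density of $U_t$. The results are expressed through

$$N=\operatorname{tr}W,\qquad \kappa=\mathbf 1^\top W\mathbf 1,\qquad M(u)=f(u)\,\mathbb E(X_tX_t^\top\mid U_t=u).$$

We also write $M$ for the corresponding multiplication operator on $H$.

## 3. Asymptotic property

Conditions (C2)–(C5) below correspond to the design and smoothness conditions of [5], except that the responses need not be stationary or mixing. Two points are made explicit. The density $f$ is bounded away from zero, which Lemma 1 of [5] needs, and (1.2) conditions on the whole design, as does (A.1) of [5]. The eigenvalue condition of [5] implies both (C1) and (C6)(c).

### 3.1. Assumptions

The law of the design does not depend on $n$, and $c_0>0$ is a constant.

**(C1)** $\lambda_{\min}(V)\ge c_0$ and $N\ge c_0n$.

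**(C2)** The eigenvalues of $M(u)$, $u\in[0,1]$, lie in a compact subset of $(0,\infty)$.

**(C3)** One constant bounds the conditional densities of $U_0$ given $X_0$ and of $(U_0,U_l)$ given $(X_0,X_l)$, for all $l\ge1$.

**(C4)** The sequence $(X_t,U_t)_{t\in\mathbb Z}$ is strictly stationary. For some $\delta>2$ and $a>1-2/\delta$, we have $\mathbb E|X_0|^{2\delta}<\infty$, and the strong mixing coefficients satisfy $\sum_l l^a\alpha(l)^{1-2/\delta}<\infty$.

**(C5)** $\beta\in\mathcal H(d,L)$ with $d>1/2$, and $r\ge d$. Membership in $\mathcal H(d,L)$ means that each component and its first $\lceil d\rceil-1$ derivatives are bounded by $L$, and that the last of these is Hölder continuous with exponent $d-\lceil d\rceil+1$ and constant $L$.

**(C6)** At least one of the following holds:

- (a) no $g\in H$ satisfies $X_0^\top g(U_0)=1$ almost surely;
- (b) $X_{t1}\equiv1$;
- (c) $\kappa\ge c_0n$.

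Alternatives (a) and (b) are the models without and with an intercept. Neither restricts $V$.

### 3.2. Theoretical result

Let $P^M\beta$ minimize $\mathbb E\{X_0^\top(\beta-g)(U_0)\}^2$ over $g\in\mathcal S$, and put $b=\beta-P^M\beta$. This approximation error does not depend on $V$, and $\|b\|_2=O(K^{-d})$. Set $\iota_j=1$ if $j=1$ and $X_{t1}\equiv1$, and $\iota_j=0$ otherwise.

**Theorem 3.1.** *Suppose that (1.2) and (C1)–(C6) hold, $K\to\infty$ and $K^2/n\to0$. Then $\hat\beta$ is unique with probability tending to one and, for $1\le j\le p$,*

$$\mathbb E\big(\|\hat\beta_j-\beta_j\|_2^2\mid\mathcal D\big)=\frac KN\int_0^1\{M(u)^{-1}\}_{jj}\,du+\frac{\iota_j}{\kappa}+\|b_j\|_2^2+o_p\Big(\frac Kn+\frac{\iota_j}\kappa+K^{-2d}\Big). \tag{3.1}$$

*In particular, $\|\hat\beta_j-\beta_j\|_2^2=O_p(K/n+K^{-2d}+\iota_j/\kappa)$.*

Under the eigenvalue condition of [5] we have $\kappa\asymp n$, so Theorem 3.1 of [5] follows. The choice $K\asymp n^{1/(2d+1)}$ is now allowed for every $d>1/2$. The leading terms involve $V$ only through $N$ and $\kappa$, and they do not involve the serial dependence of the design.

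**Remark 1.** The condition $N\gtrsim n$ is necessary for the integrated conditional variance of $\hat\beta$ to be $O_p(K/n)$. This is verified after the proof of Theorem 3.1.

We next describe the whole statistical experiment. Define $\mu\in H$ and operators $T_l$ on $H$ by

$$\langle\mu,g\rangle=\mathbb E\,X_0^\top g(U_0),\qquad \langle g,T_lh\rangle=\operatorname{Cov}\{X_0^\top g(U_0),\,X_l^\top h(U_l)\}.$$

Let $w_l=\sum_sW_{s,s+l}$, and let $\mu\otimes\mu$ denote the map $g\mapsto\langle\mu,g\rangle\mu$. The information operator $G$, defined by $\langle g,Gh\rangle=\mathbb E([g]^\top W[h])$, equals

$$G=N(M-\mu\otimes\mu)+\kappa\,\mu\otimes\mu+\sum_{0<|l|<n}w_lT_l. \tag{3.2}$$

Let $\mathcal E_n$ be the experiment of observing $(Y_t,X_t,U_t)_{1\le t\le n}$ when $\epsilon\sim\mathcal N(0,V)$ is independent of the design. Let $\mathcal G_n$ be the experiment of observing

$$dy(u)=(G^{1/2}\beta)(u)\,du+d\mathbb B(u),\qquad u\in[0,1], \tag{3.3}$$

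where $\mathbb B$ is a standard Brownian motion in $\mathbb R^p$. In both experiments the parameter is $\beta\in\mathcal H(d,L)$, while $V$ and the design law are known.

The Le Cam distance $\Delta$ is the infimum of the $\eta$ for which each experiment can be transformed into the other, by a Markov kernel not depending on $\beta$, with total variation error at most $\eta$ for every $\beta$.

**Theorem 3.2.** *Under (C1)–(C6),*

$$\Delta(\mathcal E_n,\mathcal G_n)\le C\,n^{-(2d-1)/(4d+2)},$$

*where $C$ depends only on $d$, $L$, $c_0$ and the design law.*

The restriction $d>1/2$ is the one already present for independent data [13–15]; see [18] for nonequivalence at $1/2$. If the design points are independent, the sum in (3.2) vanishes. The entire experiment then depends on $V$, asymptotically, through the two numbers $N$ and $\kappa$.

For the third result, let $\mathcal E_n^0$ be model (1.1) with independent design points distributed as $(X_0,U_0)$, and with errors that are independent of the design and i.i.d. $\mathcal N(0,n/N)$. Fix a convex set $\Theta\subset\mathcal H(d,L)$ containing $0$. Fix also a measurable seminorm $\|\cdot\|_*$ on $H$, possibly taking infinite values, such as an $L_q$ norm or the supremum norm. Call a positive sequence $\rho_n$ *attainable* in an experiment if some estimators $\tilde\beta$, possibly randomized, satisfy

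$$\sup_{\beta\in\Theta}\mathbb P_\beta(\|\tilde\beta-\beta\|_*>\rho_n)\to0.$$

**Theorem 3.3.** *Assume (C1)–(C5) and either (C6)(a) or (C6)(c). If $\rho_n$ is attainable in one of $\mathcal E_n$ and $\mathcal E_n^0$, then $(1+\eta)\rho_n$ is attainable in the other, for every $\eta>0$.*

*The same holds under (C6)(b) if $\kappa\to\infty$, $\|e_1\|_*=o(\rho_n\sqrt\kappa)$, and $\pm\tau e_1\in\Theta$ for some $\tau>0$. Here $e_1$ is the constant function $(1,0,\dots,0)^\top$.*

Thus the effective sample size $N$ in (3.1) also governs the best performance of all estimators.

### 3.3. Computational aspects

When $V$ is unknown, replace $W$ in (2.1) by an estimate $\hat W$, and call the result $\bar\beta$. The estimate may use the same sample.

**Theorem 3.4.** *Assume the conditions of Theorem 3.1, with (C6)(a) or (C6)(c). Suppose that $\hat W-W=\sum_{i=1}^m\hat\zeta_iA_i$, where $m$ is fixed, $\hat\zeta_i=o_p(1)$, and the $A_i$ are nonrandom symmetric matrices with $\|A_i\|+\|A_iVA_i\|=O(1)$ in operator norm. Then*

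$$\|\bar\beta-\hat\beta\|_2^2=o_p(K/n+K^{-2d}).$$

For example, let the errors be a stationary causal autoregression of known order with i.i.d. innovations of variance $\sigma^2$, independent of the design. One may proceed as follows.

**Step 1.** Compute (2.1) with the identity as weight matrix.

**Step 2.** Obtain Yule–Walker estimates of the autoregressive coefficients from the residuals.

**Step 3.** Recompute (2.1) with the inverse covariance matrix of the fitted autoregression.

Since $\|V\|$ is bounded, the residual vector of Step 1 is within squared distance $O_p(K+nK^{-2d})=o_p(n)$ of $\epsilon$. Step 2 is therefore consistent. The matrix $\sigma^2V^{-1}$ is a quadratic polynomial in the autoregressive coefficients, whose coefficient matrices are banded and bounded [19]. The factor $\sigma^2$ does not affect (2.1), so Theorem 3.4 applies and no iteration is needed.

## 4. Examples

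In these examples the errors are independent of the design, and $\lambda$ denotes the uniform probability measure on $[-\pi,\pi]$.

**Example 4.1 (nonstationary errors).** Let $\epsilon_t=0$ for $t\le0$ and $\sum_{i\ge0}a_i\epsilon_{t-i}=\nu_t$ for $t\ge1$. Here $\nu_t$ is white noise with variance $\sigma^2$, $a_0=1$ and $\sum|a_i|<\infty$. This covers autoregressions with arbitrary roots and fractional integration of any positive order. We have

$$\|W\|\le\sigma^{-2}\Big(\sum_i|a_i|\Big)^2,\qquad N=\sigma^{-2}\sum_{i<n}(n-i)a_i^2.$$

Hence (C1) holds and $n/N\to\sigma^2/\sum a_i^2$.

For a random walk, $N=(2n-1)/\sigma^2$ and $\kappa=1/\sigma^2$. Under (C6)(a) or (b), every coefficient other than an intercept then has the same leading risk as under independent errors of variance $\sigma^2/2$.

**Example 4.2 (stationary errors).** Let $\mathbb E\epsilon_0\epsilon_l=\int\exp(il\omega)s(\omega)\,d\lambda$, where $s$ is integrable and bounded away from zero. It may be unbounded. Then (C1) holds, because $N\ge n^2/\operatorname{tr}V$, and

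$$n/N\to\sigma_I^2:=\Big(\int s^{-1}d\lambda\Big)^{-1}.$$

To see this, note that by the Cauchy–Schwarz inequality $W$ is dominated by the Toeplitz matrix of $1/s$. Thus $N/n\le\int s^{-1}d\lambda$. Conversely, with $v=n^{-1/2}(\exp(it\omega))_{t\le n}$,

$$N/n=\int v^*Wv\,d\lambda\ge\int(v^*Vv)^{-1}d\lambda.$$

The Fejér means $v^*Vv$ converge to $s$ almost everywhere, and Fatou's lemma gives the matching limit.

The number $\sigma_I^2$ is Kolmogorov's interpolation variance, the mean squared error in linearly predicting $\epsilon_0$ from both past and future. For AR(1) errors with coefficient $\varphi$ it is $\sigma^2/(1+\varphi^2)$. At $\varphi=0.9$ this is smaller than the error variance by a factor of about $9.5$.

**Example 4.3 (an exact minimax constant).** Let $p=1$, $X_t\equiv1$, and let $U_t$ be uniform. Take $\Theta=\mathcal H(d,L)$ with $1/2<d\le1$ and the supremum norm. Put

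$$\rho_n(\sigma^2)=L^{1/(2d+1)}\Big(\frac{d+1}{2d^2}\cdot\frac{\sigma^2\log n}{n}\Big)^{d/(2d+1)}.$$

For independent design points and i.i.d. $\mathcal N(0,\sigma^2)$ errors, $c\rho_n(\sigma^2)$ is attainable if $c>1$ and is not attainable if $c<1$. This is Bertin's random design version [20] of Korostelev's theorem [21].

Now let the design satisfy (C3) and (C4). Let the errors be Gaussian as in Example 4.2, with $\operatorname{Var}(n^{-1}\sum\epsilon_t)=O(n^{-2d/(2d+1)})$. This permits long memory. Since $1/\kappa$ is at most this variance, Theorem 3.3 applies. Attainability is monotone in the noise variance, so the sharp threshold is $\rho_n(\sigma_I^2)$.

## 5. Discussion

Without an upper bound on $V$, the weighted Gram matrix cannot be bounded below by the unweighted one. Lemma 1 shows instead that a function of a mixing design cannot have a small spectral density on a large set of frequencies, uniformly over normalized functions. Lemma 2 controls the fluctuations without assuming any decay of the entries of $W$.

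The proof of Theorem 3.2 treats coarse scales by a change of covariance and fine scales by a triangular transformation. This plan is due to Reiß [15], who orthonormalizes the empirical basis. Such an orthonormalization is hard to control under polynomial $\alpha$-mixing. We replace it by the identity (A.10), which needs no invertibility at fine scales and can be used with second moment bounds alone.

The results have the following limits.

- Condition (1.2) generally excludes lagged responses as regressors.
- Condition (C1) excludes noninvertible moving average errors.
- Theorems 3.2 and 3.3 concern Gaussian errors with known covariance and a known design law.
- We do not claim that $K^2/n\to0$ is the weakest growth condition. For unweighted least squares with martingale difference errors and sufficiently fast $\beta$-mixing, larger $K$ is allowed in [22].

## 6. Conclusions

For exogenous mixing regressors satisfying our conditions, the GLS spline estimator needs no upper bound on the eigenvalues of the error covariance, provided the lower bound and the trace condition hold. Its leading variance is determined by $\operatorname{tr}V^{-1}$, with the additional term $1/\mathbf 1^\top V^{-1}\mathbf 1$ for an intercept. With Gaussian errors and known $V$ and design law, the model is asymptotically equivalent to (3.3) throughout the range $d>1/2$. Sharp minimax constants can then be read off from the independent case under the conditions of Theorem 3.3.

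## Appendix

### A. Proof of the main results

**Notation.** The letters $c$ and $C$ denote positive constants that do not depend on $n$, $K$ or $\beta\in\mathcal H(d,L)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\preceq$ for the order of quadratic forms. Put

$$\mu(g)=\langle\mu,g\rangle,\qquad \xi(g)=[g]-\mu(g)\mathbf 1,\qquad \langle g,h\rangle_G=\langle g,Gh\rangle,\qquad |g|_G^2=\langle g,g\rangle_G.$$

Select any alternative in (C6) that holds. If it is (b), set $e=e_1$ and $G^+=G+(N-\kappa)\mu\otimes\mu$. Otherwise set $e=0$ and $G^+=G$. In all cases let $g^\circ=g-\mu(g)e$, so that $\xi(g^\circ)=\xi(g)$. By (C1), we have $\|W\|\le C$, $N\asymp n$, $\kappa\le Cn$ and $|w_l|\le Cn$.

We use the following covariance inequality. Let $P$ and $Q$ be random vectors in the same Euclidean space, measurable with respect to the design up to time $t$ and from time $t+l$ on, respectively. If $q,q'<\infty$ and $1/q+1/q'<1$, then

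$$|\mathbb EP^\top Q-(\mathbb EP)^\top\mathbb EQ|\le C_{q,q'}\,\alpha(l)^{1-1/q-1/q'}(\mathbb E|P|^q)^{1/q}(\mathbb E|Q|^{q'})^{1/q'}. \tag{A.1}$$

The constant does not depend on the dimension. The scalar case is Davydov's inequality [23], and the vector case is in [24]. The latter also follows by applying the former to $\gamma^\top P$ and $\gamma^\top Q$, averaging over a standard Gaussian vector $\gamma$, and using Hölder's inequality.

**Lemma 1.** *Assume (C2)–(C4).*

*(i) The operators $T_l$, $l\neq0$, are compact, and $\sum_l\|T_l\|<\infty$.*

*(ii) If (C1) and (C6) also hold, then $G^+=N(M+R_n)$, where $cI\preceq M+R_n\preceq CI$ and the $R_n$ lie in a fixed norm-compact set of compact operators. Moreover,*

$$\sqrt n\,\|g^\circ\|_2\le C|g|_G,\qquad \sqrt\kappa\,|\mu(g)|\le|g|_G,\qquad |g|_G\le C\sqrt n\,\|g\|_2. \tag{A.2}$$

*Proof.* (i) Let $l\ge1$. By (C3) and $\mathbb E|X_0|^2<\infty$, $T_l$ is an integral operator whose kernel is bounded uniformly in $l$. Hence it is compact and $\|T_l\|_{L_1\to L_\infty}\le C$. By (A.1) with $q=q'=2\delta$, we have $\|T_l\|_{L_\infty\to L_1}\le C\alpha(l)^{1-1/\delta}$. The Riesz–Thorin theorem gives

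$$\|T_l\|\le C\alpha(l)^{(\delta-1)/(2\delta)}.$$

Since $\alpha$ is nonincreasing, (C4) implies $\alpha(l)^{1-2/\delta}\le Cl^{-1-a}$. Thus $\|T_l\|\le Cl^{-a'}$, where

$$a'=\frac{(1+a)(\delta-1)}{2(\delta-2)}>\frac{(\delta-1)^2}{\delta(\delta-2)}>1.$$

Finally, $T_{-l}=T_l^*$.

(ii) The sequence $X_t^\top g(U_t)$ has the continuous spectral density $s_g(\omega)=\sum_l\langle g,T_lg\rangle\exp(-il\omega)$ with respect to $\lambda$. We claim that

$$\lim_{\eta\downarrow0}\ \sup\big\{\lambda(s_g\le\eta):\langle g,T_0g\rangle=1\big\}=0. \tag{A.3}$$

Suppose not. Then there are $\varepsilon>0$ and $g_k$ with $\langle g_k,T_0g_k\rangle=1$ and $\lambda(s_{g_k}\le1/k)\ge\varepsilon$. Adding an element of $\ker T_0$ does not change $s_g$, so we may take $g_k\perp\ker T_0$. The operator $T_0=M-\mu\otimes\mu$ is a rank one perturbation of an invertible operator, and is therefore bounded below on $(\ker T_0)^\perp$. Hence $(g_k)$ is bounded. Along a subsequence it converges weakly to some $g$ with $\langle g,T_0g\rangle\le1$.

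By (i), $s_{g_k}$ converges uniformly to $1-\langle g,T_0g\rangle+s_g$. This limit vanishes on a set of measure at least $\varepsilon$. Therefore $\langle g,T_0g\rangle=1$, and $s_g$ vanishes on that set.

By Kolmogorov's formula [25], the one-step linear prediction variance of the centred sequence is $\exp\int\log s_g\,d\lambda=0$. So $X_0^\top g(U_0)$ is measurable with respect to the remote past of the design. Strong mixing makes that $\sigma$-field trivial, which contradicts $\langle g,T_0g\rangle=1$. This proves (A.3).

Put $G^c=G-\kappa\mu\otimes\mu=\sum_lw_lT_l$ and $\psi(\omega)=\sum_{s,t}W_{st}\exp\{i(t-s)\omega\}$. Then $0\le\psi\le n\|W\|$ and $\int\psi\,d\lambda=N$. If $\langle g,T_0g\rangle=1$, then

$$\langle g,G^cg\rangle=\int s_g\psi\,d\lambda\ge\eta\{N-n\|W\|\,\lambda(s_g\le\eta)\}.$$

By (C1) and (A.3), a small fixed $\eta$ gives $G^c\succeq cnT_0$.

Under (a), $\ker T_0=\{0\}$, so $T_0\succeq cI$. Under (b) or (c), $G^+\succeq cn(T_0+\mu\otimes\mu)=cnM$. In every case $G^+\succeq cnI$.

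By (3.2), $R_n$ is a linear combination of $\mu\otimes\mu$ and the $T_l$, $l\ne0$, with uniformly bounded coefficients. By (i), such combinations form a norm-compact set of compact operators. This also gives the upper bound on $M+R_n$.

The last two inequalities in (A.2) follow from $G=G^c+\kappa\mu\otimes\mu$ and $0\preceq G^c\preceq CnI$. The first is immediate when $e=0$. Under (b), it follows from $\langle g,G^cg\rangle=\langle g^\circ,G^+g^\circ\rangle$. □

Under (b) we have $\mu(e)=1$, $Ge=\kappa\mu$ and $G^+e=N\mu$. Direct multiplication then gives

$$G^{-1}=(G^+)^{-1}+(\kappa^{-1}-N^{-1})\,e\otimes e. \tag{A.4}$$

This is trivially true when $e=0$. Since $e\in\mathcal S$, it also holds for the compressions of $G$ and $G^+$ to $\mathcal S$.

**Lemma 2.** *Under (C2)–(C4), for bounded $g,h$ and every nonrandom $n\times n$ matrix $A$,*

$$\operatorname{Var}\{\xi(g)^\top A\,\xi(h)\}\le Cn\|A\|^2\|g\|_\infty^2\|h\|_\infty^2.$$

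*Proof.* Normalize the three norms to one, and write $x=\xi(g)$ and $y=\xi(h)$. The variance equals

$$\sum_{s,t,u,v}A_{st}A_{uv}\big\{\mathbb E(x_sx_u)\mathbb E(y_ty_v)+\mathbb E(x_sy_v)\mathbb E(y_tx_u)+\operatorname{cum}(x_s,y_t,x_u,y_v)\big\}.$$

By Lemma 1(i), the covariance and cross-covariance matrices of $x$ and $y$ have bounded norm. The first two sums are thus traces of products of bounded $n\times n$ matrices, and are $O(n)$.

*Partition of the cumulant sum.* For a quadruple $(t_1,\dots,t_4)$ and $j\ge0$, let

$$D_j=\max_i\lfloor t_i/2^j\rfloor-\min_i\lfloor t_i/2^j\rfloor.$$

Then $D_{j+1}\le D_j\le2D_{j+1}+1$. There are $O(n)$ quadruples with $D_0\le3$, and they contribute $O(n)$. Every other quadruple has a unique $j$ with $D_j\ge4$ and $D_{j+1}\le3$, and then $D_j\le7$.

For fixed $j$, put $l=2^j$. The quadruples with this $j$ form a disjoint union of at most $Cn/l$ boxes $I_1\times\dots\times I_4$. Each $I_i$ is a dyadic interval of length $l$, intersected with $\{1,\dots,n\}$. Since $D_j\ge4$, the four intervals split into a nonempty earlier group and a nonempty later group, separated by at least $l$.

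*Contribution of one box.* Let $z_1=x_{I_1}$, $z_2=y_{I_2}$, $z_3=x_{I_3}$ and $z_4=y_{I_4}$. Minkowski's inequality gives $(\mathbb E|z_i|^{2\delta})^{1/(2\delta)}\le C\sqrt l$. Put

$$\Lambda=(z_1^\top A_{I_1I_2}z_2)(z_3^\top A_{I_3I_4}z_4).$$

The cumulant of four centred variables equals the covariance between the products over the two groups, minus the products of covariances over those pairings in which some pair crosses the split.

For the first term, write each factor of $\Lambda$ as an inner product of an earlier and a later vector. If both of its variables are on one side, use the scalar $1$ on the other. Taking tensor products gives $\Lambda=P^\top Q$, where $|P|$ and $|Q|$ are bounded by the products of the $|z_i|$ over the respective groups. If the groups have sizes $m$ and $4-m$, apply (A.1) with $q=2\delta/m$ and $q'=2\delta/(4-m)$. The first term, summed over the box, is then at most $Cl^2\alpha(l)^{1-2/\delta}$ in absolute value.

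Now take a pairing $\{i,i'\},\{k,k'\}$ in which $\{i,i'\}$ crosses the split. Its sum over the box is the expectation of $\Lambda$ with $(z_k,z_{k'})$ replaced by an independent copy. Given the copy, $\Lambda$ is a bilinear form in the centred vectors $z_i,z_{i'}$, of norm at most $|z_k||z_{k'}|$. By (A.1), this term is at most $Cl^2\alpha(l)^{1-1/\delta}$ in absolute value.

Summing over boxes and scales bounds the cumulant sum by

$$Cn+Cn\sum_{j\ge0}2^j\alpha(2^j)^{1-2/\delta}\le Cn.\qquad\square$$

Let $\mathcal P_k\subset H$ be the space of piecewise polynomials of degree less than $r$ on $k$ equal cells. Thus $\mathcal S\subset\mathcal P_{K-r+1}$. Define the symmetric bilinear form

$$\mathcal R(g,h)=[g]^\top W[h]-\langle g,h\rangle_G,$$

and let $\|\mathcal R\|_k$ be its Hilbert–Schmidt norm on $(\mathcal P_k,\langle\cdot,\cdot\rangle_G)$.

**Lemma 3.** *Under (C1)–(C4) and (C6), for every $k\ge1$ and every bounded nonrandom $h$,*

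$$\mathbb E\sup_{g\in\mathcal P_k,\,|g|_G\le1}\mathcal R(g,h)^2\le Ck\|h\|_\infty^2,\qquad \mathbb E\|\mathcal R\|_k^2\le Ck^2/n. \tag{A.5}$$

*Proof.* Let $\mathcal R_0(g,h)$ be $\xi(g)^\top W\xi(h)$ minus its mean, and let $\ell(g)=\mathbf 1^\top W\xi(g)$. Then

$$\mathcal R(g,h)=\mathcal R_0(g,h)+\mu(g)\ell(h)+\mu(h)\ell(g).$$

Let $(\phi_i)$ be the $L_2$-orthonormal basis of $\mathcal P_k$ formed by rescaled Legendre polynomials on the cells. For all signs $\sigma_i$, we have $\|\sum_i\sigma_i\phi_i\|_\infty\le C\sqrt k$. Applying Lemma 2 to such sums and averaging over independent random signs gives

$$\sum_i\mathbb E\mathcal R_0(\phi_i,h)^2\le Cnk\|h\|_\infty^2,\qquad \sum_{i,i'}\mathbb E\mathcal R_0(\phi_i,\phi_{i'})^2\le Cnk^2.$$

Lemma 1(i) and $|W\mathbf 1|^2\le\|W\|\kappa$ give the first bound below, and summing it over the basis gives the second:

$$\mathbb E\,\ell(h)^2\le C\kappa\|h\|_2^2,\qquad \mathbb E\sup_{g\in\mathcal P_k,\,\|g\|_2\le1}\ell(g)^2\le C\kappa k. \tag{A.6}$$

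Both $\mathcal R_0$ and $\ell$ are unchanged when $g$ is replaced by $g^\circ\in\mathcal P_k$. By (A.2), the map $g\mapsto g^\circ$ has norm at most $Cn^{-1/2}$ from $|\cdot|_G$ to $\|\cdot\|_2$, and the functional $\mu$ has $G$-norm at most $\kappa^{-1/2}$. The two expectations in (A.5) are therefore bounded by $C(k+1+\kappa k/n)\|h\|_\infty^2$ and $C(k^2/n+k/n)$, respectively. Since $\kappa\le Cn$, the lemma follows. □

**Proof of Theorem 3.1.**

Select (C6)(b) if it holds. Let $\Pi$ be the $L_2$ projection onto $\mathcal S$, and write $A_K=\Pi A|_{\mathcal S}$ for an operator $A$ on $H$. Define $\hat G_K$ on $\mathcal S$ by $\langle g,\hat G_Kh\rangle=[g]^\top W[h]$. By Lemma 3,

$$(1-\zeta)G_K\preceq\hat G_K\preceq(1+\zeta)G_K,\qquad \zeta=O_p(K/\sqrt n)=o_p(1). \tag{A.7}$$

We work on the event $\zeta\le1/2$, on which $\hat\beta$ is unique.

*Variance.* The conditional covariance operator of $\hat\beta$ is $\hat G_K^{-1}$. Let $E_j$ be the projection onto the $j$th component, and put $A=M+R_n$. By (A.4) and (A.7), the integrated conditional variance of $\hat\beta_j$ is

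$$\{1+o_p(1)\}\big\{N^{-1}\operatorname{tr}(E_jA_K^{-1})+\iota_j(\kappa^{-1}-N^{-1})\big\}. \tag{A.8}$$

Let $\Pi_s$ be the $L_2$ projection onto the scalar spline space. We claim that, for multiplication by any bounded measurable scalar function $m$,

$$K^{-1}\operatorname{tr}(\Pi_sm\Pi_s)\to\int_0^1m,\qquad \|(I-\Pi_s)m\Pi_s\|_{HS}=o(\sqrt K). \tag{A.9}$$

First let $m$ be the indicator of an interval. Multiplication by $m$ fixes $K\int m+O(1)$ of the B-splines and annihilates all but $O(1)$ of the others. So $\Pi_sm\Pi_s$, whose eigenvalues lie in $[0,1]$, has trace $K\int m+O(1)$, and $(I-\Pi_s)m\Pi_s$ has bounded rank and norm. By linearity, (A.9) holds for step functions.

Every spline satisfies $\|g\|_\infty^2\le CK\|g\|_2^2$. Hence the diagonal of the kernel of $\Pi_s$ is at most $CK$, which gives

$$|\operatorname{tr}(\Pi_sm\Pi_s)|\le CK\|m\|_1,\qquad \|m\Pi_s\|_{HS}^2\le CK\|m\|_2^2.$$

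Approximation by step functions now proves (A.9).

On $\mathcal S$ we have

$$A_K(M^{-1})_K=I-\Pi M(I-\Pi)M^{-1}\Pi+\Pi R_n\Pi M^{-1}\Pi.$$

The second term has Hilbert–Schmidt norm $o(\sqrt K)$, by (A.9) applied to the entries of $M^{-1}$. So does the third, because for every $\eta>0$ the $R_n$ are within $\eta$ of operators of uniformly bounded rank and norm. Since $\|A_K^{-1}\|\le C$ and $\dim\mathcal S=pK$,

$$\operatorname{tr}(E_jA_K^{-1})=\operatorname{tr}\{E_j(M^{-1})_K\}+o(K)=K\int_0^1(M^{-1})_{jj}+o(K).$$

Inserted in (A.8), this gives the first two terms of (3.1).

*Bias.* Let $\hat P$ and $P^G$ be the projections onto $\mathcal S$ for the forms $[g]^\top W[h]$ and $\langle g,h\rangle_G$. Then $\mathbb E(\hat\beta\mid\mathcal D)=\hat P\beta$. By spline approximation [26], there is $\beta^*\in\mathcal S$ such that $h=\beta-\beta^*$ satisfies $\|h\|_\infty\le CK^{-d}$.

Put $v=\hat P\beta-P^G\beta=\hat Ph-P^Gh$. The two sets of normal equations give $[v]^\top W[v]=\mathcal R(v,h-P^Gh)$. By (A.2), (A.5) and (A.7),

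$$|v|_G\le O_p(K^{1/2-d})+2\zeta|h|_G=O_p(K^{1-d}).$$

Consequently $\|v^\circ\|_2=o_p(K^{-d})$.

Under (b) we must also bound $\mu(v)$. Testing both sets of normal equations against $e$ gives $\mu(h-P^Gh)=0$ and $\kappa\mu(v)=\ell(h-\hat Ph)$. Moreover,

$$\|(\hat Ph)^\circ\|_2\le Cn^{-1/2}(|v|_G+|h|_G)=O_p(K^{-d}).$$

By (A.6) and $d>1/2$, we obtain $\mu(v)=O_p(K^{1/2-d}\kappa^{-1/2})=o_p(\kappa^{-1/2})$.

It remains to compare $P^G$ with $P^M$. The operators $G$ and $G^+$ define the same projection onto $\mathcal S$, since under (b) the residuals are annihilated by $\mu$. Using $\Pi Mb=0$, we get

$$P^G\beta-P^M\beta=A_K^{-1}\Pi Ab=A_K^{-1}\Pi R_nM^{-1}(I-\Pi)Mb.$$

Since $\Pi\to I$ strongly, Lemma 1(ii) gives $\|R_nM^{-1}(I-\Pi)\|\to0$. The last display therefore has norm $o(K^{-d})$.

Altogether, $\hat P\beta-\beta=-b+o_p(K^{-d})+o_p(\kappa^{-1/2})e$ in $H$. Adding the squared norm of the $j$th component to (A.8) proves (3.1). The order bound follows from the conditional Markov inequality. □

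*Verification of Remark 1.* Let $V$ be arbitrary. Choose $m=pK-1$ orthonormal functions $g_i\in\mathcal S$ with $\mu(g_i)=0$. Whenever $\hat G_K$ is invertible, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}\hat G_K^{-1}\ge m^2\Big/\sum_i\langle g_i,\hat G_Kg_i\rangle.$$

By Lemma 1(i), the denominator has expectation at most $CmN$. Hence the integrated variance is at least of order $K/N$ in probability. □

**Proof of Theorem 3.2.**

We use three elementary facts about Gaussian laws on Euclidean spaces.

- (G1) The total variation distance between $\mathcal N(x,I)$ and $\mathcal N(x',I)$ is at most $|x-x'|$. The same bound holds for white noise models.
- (G2) If $\Gamma$ is symmetric and $\|\Gamma\|_{HS}\le1/2$, the distance between $\mathcal N(x,(I+\Gamma)^{-1})$ and $\mathcal N(x,I)$ is at most $\|\Gamma\|_{HS}$.
- (G3) The families $\mathcal N(A\theta,I)$ and $\mathcal N(A'\theta,I)$ are equivalent if $A^*A=A'^*A'$.

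The first two follow from Pinsker's inequality. For (G3), the statistic $z=A^*y$ has law $\mathcal N(A^*A\theta,A^*A)$. Conversely, $(A^*)^\dagger z+(I-AA^\dagger)\gamma$ has the law of $y$, where $\dagger$ denotes the pseudoinverse and $\gamma$ is an independent standard Gaussian vector. These kernels are measurable in $A$.

*Step 1: reduction to finite dimension.* Take $r=\lceil d\rceil$, $k_0=\lceil n^{1/(2d+1)}\rceil$ and $k_j=2^jk_0$. Choose $J\ge1$ with $\sqrt n\,k_J^{-d}\le1/n$; it does not matter that $k_J$ may exceed $n$. Let $\Pi_j$ be the $L_2$ projection onto $\mathcal P_{k_j}$. Taylor expansion on each cell gives $\|\beta-\Pi_j\beta\|_\infty\le Ck_j^{-d}$. Also $\Pi_jg=\mu(g)e+\Pi_jg^\circ$, so (A.2) gives $|\Pi_jg|_G\le C|g|_G$.

Replace $\beta$ by $\theta=\Pi_J\beta$ in both experiments. By (G1), applied conditionally on the design in $\mathcal E_n$, each law changes by at most $|\beta-\theta|_G\le C/n$.

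Let $F$ be $\mathcal P_{k_J}$ with the inner product $\langle\cdot,\cdot\rangle_G$. Adjoints, norms and standard Gaussian laws below refer to this inner product. By sufficiency, the modified $\mathcal G_n$ is equivalent to observing $\mathcal N(\theta,I)$ in $F$. In the modified $\mathcal E_n$, given the design, $W^{1/2}Y$ has law $\mathcal N(\Phi\theta,I)$, where $\Phi:F\to\mathbb R^n$ is given by $\Phi g=W^{1/2}[g]$.

*Step 2: a triangular decomposition.* Define operators on $F$, depending on the design but not on $\beta$, by

$$\langle g,\Gamma_0h\rangle_G=\mathcal R(\Pi_0g,\Pi_0h),\qquad \langle g,\Gamma_1h\rangle_G=\sum_{j=1}^J\mathcal R\Big(\frac{\Pi_j+\Pi_{j-1}}2g,\ (\Pi_j-\Pi_{j-1})h\Big).$$

The $j$th summand, added to the same expression with $g$ and $h$ exchanged, equals $\mathcal R(\Pi_jg,\Pi_jh)-\mathcal R(\Pi_{j-1}g,\Pi_{j-1}h)$. The sum telescopes, so

$$\Phi^*\Phi=I+\Gamma_0+\Gamma_1+\Gamma_1^*.$$

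In the $j$th summand the first argument lies in $\mathcal P_{k_j}$ and has $G$-norm at most $C|g|_G$. Also $\|(\Pi_j-\Pi_{j-1})\theta\|_\infty\le Ck_j^{-d}$. Lemma 3 therefore yields, uniformly in $\beta$,

$$\mathbb E\|\Gamma_0\|_{HS}\le\frac{Ck_0}{\sqrt n},\qquad \mathbb E|\Gamma_1\theta|_G\le C\sum_{j\ge1}k_j^{1/2-d}\le Ck_0^{1/2-d}.$$

*Step 3: completing the square.* Fix a design with $\|\Gamma_0\|_{HS}\le1/2$. Put $S=(I+\Gamma_0)^{1/2}$ and $Q=S^{-1}\Gamma_1$. Then $|Q\theta|_G\le\sqrt2\,|\Gamma_1\theta|_G$, and

$$\Phi^*\Phi+Q^*Q=(S+Q)^*(S+Q). \tag{A.10}$$

Pass through the following experiments.

1. $\mathcal N(\Phi\theta,I)$ is equivalent to $\mathcal N((\Phi\theta,0),I)$ on $\mathbb R^n\times F$, by adjoining independent noise.
2. By (G1), this is within $|Q\theta|_G$ of $\mathcal N((\Phi\theta,Q\theta),I)$.
3. By (G3) and (A.10), this is equivalent to $\mathcal N((S+Q)\theta,I)$.
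4. By (G1), this is within $|Q\theta|_G$ of $\mathcal N(S\theta,I)$.
5. Applying $S^{-1}$ shows that this is equivalent to $\mathcal N(\theta,(I+\Gamma_0)^{-1})$.
6. By (G2), this is within $\|\Gamma_0\|_{HS}$ of $\mathcal N(\theta,I)$.

We obtain kernels in both directions that are measurable in the design and do not depend on $\beta$. Their error is at most $2|Q\theta|_G+\|\Gamma_0\|_{HS}$. For designs with $\|\Gamma_0\|_{HS}>1/2$ use any fixed kernels; their error is at most $1\le2\|\Gamma_0\|_{HS}$.

When starting from $\mathcal G_n$, first generate an independent design from its known law. Integrating over the design gives

$$\Delta(\mathcal E_n,\mathcal G_n)\le C\big(n^{-1}+k_0n^{-1/2}+k_0^{1/2-d}\big)\le Cn^{-(2d-1)/(4d+2)}.\qquad\square$$

**Proof of Theorem 3.3.**

The experiment $\mathcal E_n^0$ satisfies (C1)–(C5) and (C6)(c), and its information operator is $NM$. Let $\mathcal F(\Sigma)$ be the experiment of observing a Gaussian process indexed by $H$, with mean $\langle\beta,\cdot\rangle$ and covariance operator $\Sigma$. Model (3.3) is equivalent to $\mathcal F(G^{-1})$. By Theorem 3.2, it suffices to compare $\mathcal F(G^{-1})$ with $\mathcal F((NM)^{-1})$.

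Let $\Sigma_1,\Sigma_2$ be $(G^+)^{-1}$ and $(NM)^{-1}$, in either order, and suppose that $\rho_n$ is attainable in $\mathcal F(\Sigma_1)$. Then $\sqrt{1+\eta}\,\rho_n$ is attainable in $\mathcal F((1+\eta)\Sigma_1)$. Indeed, divide the observation by $\sqrt{1+\eta}$, use $\beta/\sqrt{1+\eta}\in\Theta$, and rescale the estimate.

We have

$$(G^+)^{-1}-(NM)^{-1}=-N^{-1}(M+R_n)^{-1}R_nM^{-1}.$$

By Lemma 1(ii), the self-adjoint operator $\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I$ is therefore compact and uniformly bounded. It is within $\eta$ of an operator of rank at most $m$, where $m$ depends on $\eta$ but not on $n$. So it has at most $m$ eigenvalues above $\eta$, and

$$\Sigma_2\preceq\Sigma_3:=\Sigma_1^{1/2}\{(1+\eta)I+CP_n\}\Sigma_1^{1/2}$$

for an orthogonal projection $P_n$ of rank at most $m$. Adding independent noise transforms $\mathcal F(\Sigma_2)$ into $\mathcal F(\Sigma_3)$.

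Let $\mathbb P$ and $\mathbb Q$ be the laws in $\mathcal F(\Sigma_3)$ and $\mathcal F((1+\eta)\Sigma_1)$ at the same $\beta$. After whitening, they differ only in the variances of at most $m$ independent coordinates, by bounded factors. Hence $\mathrm{KL}(\mathbb P,\mathbb Q)\le Cm$. By the data processing inequality, every event $\Omega$ satisfies

$$\mathbb P(\Omega)\le\frac{Cm+\log2}{\log\{1/\mathbb Q(\Omega)\}}.$$

Error probabilities that tend to zero uniformly under $\mathbb Q$ thus do so under $\mathbb P$. Hence $\sqrt{1+\eta}\,\rho_n$ is attainable in $\mathcal F(\Sigma_2)$. Under (a) or (c) we have $G^+=G$, and the proof is complete.

Under (b) it remains to compare $\mathcal F(G^{-1})$ with $\mathcal F((G^+)^{-1})$. By (A.4), one of these is obtained from the other by replacing $\beta$ with $\beta+\chi e_1$. Here $\chi$ is an independent centred Gaussian variable with variance $|\kappa^{-1}-N^{-1}|\le C/\kappa$. The less noisy experiment can simulate the noisier one.

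For the converse, divide the noisier observation by $1+\eta$, and add noise so that its covariance given $\chi$ is that of the less noisy experiment. Its conditional mean is $(\beta+\chi e_1)/(1+\eta)$. By convexity this belongs to $\Theta$ when $|\chi|\le\eta\tau$, an event whose probability tends to one. Apply an estimator attaining $\rho_n$ and multiply by $1+\eta$. With probability tending to one, uniformly in $\beta$, the error is at most

$$(1+\eta)\rho_n+|\chi|\,\|e_1\|_*=\{1+\eta+o_p(1)\}\rho_n.$$

Since $\eta$ is arbitrary, the two comparisons together prove the theorem. □

**Proof of Theorem 3.4.**

Define $Z:\mathcal S\to\mathbb R^n$ by $Zg=[g]$, with the $L_2$ inner product on $\mathcal S$. Lemmas 1 and 3 with $V=I$ give $\|Z\|^2=O_p(n)$. Under (a) or (c) we have $G\succeq cnI$. By (A.7),

$$Z^*\hat WZ=\hat G_K+o_p(n)\succeq cnI$$

with probability tending to one. Subtracting the normal equations gives

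$$Z^*\hat WZ(\bar\beta-\hat\beta)=\sum_{i=1}^m\hat\zeta_i\,Z^*A_i\big(\epsilon+[\beta-\hat\beta]\big).$$

By (1.2), $\mathbb E(\|Z^*A_i\epsilon\|_2^2\mid\mathcal D)\le pK\|Z\|^2\|A_iVA_i\|=O_p(nK)$. By Theorem 3.1, in which $\iota_j/\kappa=O(1/n)$ here,

$$|[\beta-\hat\beta]|^2\le2|[\beta-\beta^*]|^2+2\|Z\|^2\|\beta^*-\hat\beta\|_2^2=O_p(K+nK^{-2d}).$$

The sum above therefore has squared norm $o_p(nK+n^2K^{-2d})$. Dividing by $c^2n^2$ proves the theorem. □
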